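\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\lsum}{\ell_{\Sigma}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\title{Black-Box Coding for Complementary Delivery without Slepian-Wolf Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum of two Slepian-Wolf codewords solves the complementary delivery
problem. Since the encoder sees both sources, we ask whether ordinary
conditional codes, which use the side information at both ends, can be
combined instead. The sources are parsed into $T$ blocks of $N$ bits,
and each decoder may evaluate the given codes $q$ times as black boxes.
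All lower bounds hold up to $O(T\log q)$ bits for a fixed number of
decoders. For two decoders and sufficiently large $N$, the optimal
message length is the makespan of a two-machine flow shop whose
processing times are the codeword lengths. If all codewords have
$\ell\leq N$ bits, it is $(T-1)\ell+\min\{2\ell,N\}$, an overhead of at
most one codeword. For three or more decoders and $N\geq2\ell$, an
overhead of $\Omega(T^{1/3})$ codewords is unavoidable. An overhead of
$O(\sqrt{T})$ suffices for any fixed number of decoders, and a recursion
based on the Fano plane lowers this to $O(T^{0.459})$ for three decoders.
The exact exponent is left open. In the lossy case, with Hamming
distortion and sufficiently large $N$, concatenating the codewords is
optimal.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{S}{lepian} and Wolf \cite{SW} proved that an encoder need
not see the side information of its decoder in order to reach the
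conditional entropy. Wyner and Ziv \cite{WZ} treated the corresponding
lossy problem. Nevertheless, coding is much easier when the encoder does
see the side information. A \emph{conditional code} of this kind can be
an arithmetic coder or a file differencing program, and its decoder does
not have to search through a bin.

In \emph{complementary delivery}, one encoder observes two sources and
sends a common message to two decoders. Each decoder holds one source and
wants the other. The optimal lossless rate is $\max\{H(X|Y),H(Y|X)\}$
\cite{CK,WWW}, and universal codes based on graph coloring were given in
\cite{KUK,KUKW}. Kuzuoka, Kimura and Uyematsu \cite{KKU} observed that it
is enough to add two Slepian-Wolf codewords, or two Wyner-Ziv codewords in
the lossy case. Their construction never looks inside the component codes.
It does, however, call for codes that work without information which the
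encoder has.

This paper asks what it costs to combine arbitrary conditional codes
instead. The plain sum fails, because a decoder cannot cancel the other
codeword before it has decoded. The closest earlier work is that of Ye and
Barg \cite{YB}, who adapted the chaining method of Hassani and Urbanke
\cite{HU} to source coding for several decoders. Their construction
applies unchanged to conditional codes. With $T$ blocks, it has an
overhead of one codeword for two decoders, about $2\sqrt{T}$ codewords for
three or four, and order $T^{1-1/\lceil\log k\rceil}$ for $k$ decoders. We
know of no earlier lower bound for such combinations.

First, we determine the optimal length for two decoders. If the blocks are
at least as long as the message, it is the makespan in Johnson's
scheduling problem \cite{Johnson}. For codewords of equal length, we
determine it at every compression ratio. In particular, the chain is
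optimal when the codes compress by a factor of at least two. The lower
bounds allow adaptive, randomized decoders with unlimited computation.
They restrict only the number $q$ of evaluations of the component codes,
and they lose $O(T\log q)$ bits. Thus they are asymptotically exact when
$T$ is fixed, the codeword length $\ell$ grows, and $q=2^{o(\ell)}$.

Next, we consider $k\geq3$ sources with codewords of equal length, where
each decoder lacks one source. Slepian-Wolf codes can still be added at no
cost. For conditional codes with a fixed compression ratio, the overhead
must grow at least as $T^{1/3}$. We achieve $O(\sqrt{T})$ for every fixed
$k$, which improves on \cite{YB} for $k\geq5$. For three decoders the
square root is not the truth: we achieve $O(T^{\log3/\log11})$. Finally,
we show that in the lossy case, with Hamming distortion and long blocks, no
black-box combination improves on concatenation by more than $O(T\log q)$
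bits.

Our lower bounds concern methods that must work for all component codes,
as the sum of \cite{KKU} does for all Slepian-Wolf codes. They do not
restrict codes designed for a particular class of sources.

Section \ref{sec:prelim} defines the model. Section \ref{sec:lossless}
treats the lossless case and Section \ref{sec:lossy} the lossy case.
Section \ref{sec:conclusion} lists open problems. The converse proofs are
collected in the Appendix.

\section{Preliminary}\label{sec:prelim}
Logarithms are binary, $[m]=\{1,\dots,m\}$, and $\oplus$ is bitwise
addition modulo $2$. The \emph{density} of a subset of a finite set is the
fraction of elements that it contains.

There are $k\geq2$ sources, each consisting of $T$ blocks. Block $t$ of
source $j$ is $x_t^{(j)}\in\{0,1\}^N$. We write $x_t$ for the $k$-tuple
$(x_t^{(1)},\dots,x_t^{(k)})$ and $x_t^{(-j)}$ for this tuple without its
$j$-th component. Omitting $t$ means taking all blocks. Decoder $j$ holds
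$x^{(-j)}$ and wants $x^{(j)}$. We fix positive integers $\ell_t^{(j)}$
and put $\lsum=\sum_{j,t}\ell_t^{(j)}$.

\begin{definition}
A \emph{family of conditional codes} $\cC$ consists of mappings
\begin{align*}
 g_t^{(j)}&\colon\{0,1\}^{kN}\to\{0,1\}^{\ell_t^{(j)}},\\
 \psi_t^{(j)}&\colon\{0,1\}^{\ell_t^{(j)}}\times\{0,1\}^{(k-1)N}\to\{0,1\}^N
\end{align*}
for $j\in[k]$ and $t\in[T]$. It is \emph{correct at $x$} if
$\psi_t^{(j)}(g_t^{(j)}(x_t),x_t^{(-j)})=x_t^{(j)}$ for all $j$ and $t$.
\end{definition}

Slepian-Wolf codes are the special case in which $g_t^{(j)}$ depends only
on $x_t^{(j)}$.

\begin{definition}\label{def:combiner}
An \emph{$(L,q)$-combiner} consists of an encoder and $k$ decoders that
share a random seed. The encoder is an arbitrary function of $\cC$, $x$
and the seed, and its value is a message $c\in\{0,1\}^L$. Decoder $j$
receives $c$ and $x^{(-j)}$. It has access to $\cC$ only through at most
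$q$ adaptive \emph{queries}, each of which evaluates one mapping of $\cC$
at one argument. For every $\cC$ and every $x$ at which $\cC$ is correct,
the decoders must all output their sources with probability at least $1/2$.
Let $L^*(q)$ be the least $L$ for which such a combiner exists.
\end{definition}

All combiners constructed below are deterministic and always succeed when
$\cC$ is correct at $x$. For a random source, they therefore fail only if
a component code fails. Throughout, we assume $q\geq kT$ and write
\[
 \delta=1+kT\log(2q+1),\qquad a_t^{(j)}=g_t^{(j)}(x_t).
\]

\section{Lossless complementary delivery}\label{sec:lossless}
\subsection{Previous results}
Suppose that $\cC$ consists of Slepian-Wolf codes. Concatenate the
codewords of each source, pad with zeros, and add the $k$ resulting words.
Decoder $j$ can compute all summands except its own, so the length
\begin{equation}
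 \max_{j}\sum_t\ell_t^{(j)}\label{eq:sum}
\end{equation}
suffices. For $k=2$ this is \cite[Lemma 1]{KKU}. If all codewords have
length $\ell$, we call $L/\ell-T$ the \emph{overhead} of a combiner. The
sum has overhead zero.

For $k=2$ and equal lengths, the chain of \cite{YB} consists of the $T+1$
words
\begin{equation}
 a_1^{(1)},\quad a_2^{(1)}\oplus a_1^{(2)},\quad\dots,\quad
 a_T^{(1)}\oplus a_{T-1}^{(2)},\quad a_T^{(2)}.\label{eq:chain}
\end{equation}
Decoder 1 reads from the left. After recovering a block, it computes the
other codeword of that block and cancels it from the next word. Decoder 2
reads from the right. Nesting this construction $D=\lceil\log k\rceil$
times serves $k$ decoders with $\prod_{i=1}^D(t_i+1)$ words for
$T=\prod_{i=1}^Dt_i$ blocks \cite[Section III]{YB}.

\subsection{Reduction to peeling codes}
In \eqref{eq:chain}, each decoder takes the blocks in a fixed order. We
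show that, for long blocks, a combiner can do essentially nothing else.

For $B\subseteq[T]$, let $\cA(B)$ be the set of arrays
$a=(a_t^{(j)})_{j\in[k],t\in B}$ with $a_t^{(j)}\in\{0,1\}^{\ell_t^{(j)}}$.
Write $a_t=(a_t^{(1)},\dots,a_t^{(k)})$ and $\cA=\cA([T])$.

\begin{definition}
A nonempty set $\cS\subseteq\cA(B)$ is \emph{admissible} for linear orders
$<_1,\dots,<_k$ on $B$ if, for all $a,b\in\cS$, $j\in[k]$ and $t\in B$,
\[
 a_s=b_s\text{ for all }s<_jt\quad\Longrightarrow\quad a_t^{(j)}=b_t^{(j)}.
\]
Let $2^{-\Lambda(B)}$ be the largest density of an admissible set, over
all choices of the orders, and let $\Lambda=\Lambda([T])$. A \emph{peeling
code} of length $L$ is a mapping $\cA\to\{0,1\}^L$ whose nonempty fibers
are admissible for one common choice of orders.
\end{definition}

For fixed orders, a peeling code is an index code \cite{BBJK} in which the
receiver of $a_t^{(j)}$ knows $a_s$ for all $s<_jt$.

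\begin{lemma}\label{lem:peel}
If there is a peeling code of length $L$, then $\Lambda\leq L$ and there is
a deterministic $(L,kT)$-combiner.
\end{lemma}

\begin{IEEEproof}
Some fiber has density at least $2^{-L}$, so $\Lambda\leq L$. The encoder
applies the peeling code to the array of codewords. Decoder $j$ follows
$<_j$. At block $t$, the message and the earlier blocks determine
$a_t^{(j)}$. One query to $\psi_t^{(j)}$ then gives $x_t$, and $k-1$ more
queries give the rest of $a_t$.
\end{IEEEproof}

\begin{theorem}\label{the:general}
We have $L^*(q)\leq\Lambda+\log\lsum+1$. If $N\geq\Lambda$, then also
$L^*(q)\geq\Lambda-\delta$.
\end{theorem}

The condition $N\geq\Lambda$ holds, for example, when $N\geq\lsum$. The
proof is in Appendix \ref{app:general}.

\begin{remark}
The lower bounds of this section do not rely on wasteful component codes.
For equal lengths $\ell\leq N$, they hold even for combiners that are only
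required to succeed with probability $3/4$ on one random ensemble of
sources and codes. In this ensemble, the average conditional entropy of a
block is at least $\ell-\log(kT)-O(1)$. See Remark \ref{rem:ensemble}.
\end{remark}

\subsection{Two decoders}
For $k=2$, define
\begin{equation}
 C=\min_{\pi}\max_{t\in[T]}\left\{\sum_{s\leq t}\ell_{\pi(s)}^{(1)}
 +\sum_{s\geq t}\ell_{\pi(s)}^{(2)}\right\},\label{eq:makespan}
\end{equation}
where $\pi$ ranges over the permutations of $[T]$. This is the least time
needed to process $T$ jobs, if job $t$ takes time $\ell_t^{(1)}$ on a first
machine and then time $\ell_t^{(2)}$ on a second. Johnson \cite{Johnson}
showed that the following order attains the minimum. The jobs with
$\ell_t^{(1)}\leq\ell_t^{(2)}$ come first, by increasing $\ell_t^{(1)}$,
and the others follow by decreasing $\ell_t^{(2)}$.

\begin{theorem}\label{the:two}
Let $k=2$.
\begin{enumerate}
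\item We have $\Lambda=C$ and $L^*(q)\leq C$. If $N\geq C$, then
$L^*(q)\geq C-\delta$.
\item If all codewords have length $\ell\leq N$, then
\[
 (T-1)\ell+\min\{2\ell,N\}-\delta\leq L^*(q)\leq(T-1)\ell+\min\{2\ell,N\}.
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}[Proof of the upper bounds]
Renumber the blocks so that the identity attains \eqref{eq:makespan}. In a
word of length $C$, place $a_1^{(1)}\cdots a_T^{(1)}$ against the left end
and $a_1^{(2)}\cdots a_T^{(2)}$ against the right end, and add them. The
word $a_t^{(1)}$ ends at position $\sum_{s\leq t}\ell_s^{(1)}$. The word
$a_t^{(2)}$ begins after position
$C-\sum_{s\geq t}\ell_s^{(2)}\geq\sum_{s\leq t}\ell_s^{(1)}$. Hence
$a_t^{(1)}$ overlaps $a_s^{(2)}$ only if $s<t$. This is a peeling code for
the increasing order $<_1$ and the decreasing order $<_2$, so Lemma
\ref{lem:peel} gives $\Lambda\leq C$ and $L^*(q)\leq C$.

For equal lengths, $C=(T+1)\ell$, and it remains to attain $(T-1)\ell+N$.
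If $T=1$, send $x_1^{(1)}\oplus x_1^{(2)}$. Otherwise, form the chain
\eqref{eq:chain} on the first $T-1$ blocks, which has $T$ words. Add the
first $\ell$ bits of $x_T^{(2)}$ to its first word, and the first $\ell$
bits of $x_T^{(1)}$ to its last word. Append the last $N-\ell$ bits of
$x_T^{(1)}\oplus x_T^{(2)}$. Decoder 1 knows the mask on the first word and
decodes $T-1$ blocks without using the last word. It then recomputes the
unmasked last word and obtains $x_T^{(1)}$. Decoder 2 is symmetric.
\end{IEEEproof}

The lower bounds are proved in Appendix \ref{app:two}. In particular, for a
single block with $N\geq\ell^{(1)}+\ell^{(2)}$, conditional codes cost the
sum of the two lengths, up to $\delta$, whereas Slepian-Wolf codes cost
their maximum.

\subsection{Three or more decoders}
In this subsection all codewords have length $\ell$. With a third decoder,
the overhead is no longer bounded.

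\begin{theorem}[Converse part]\label{the:converse}
If $k\geq3$ and $N>\ell$, then
\[
 L^*(q)\geq\left(T+\frac{N-\ell}{N+5\ell}\,T^{1/3}\right)\ell-\delta.
\]
\end{theorem}

The proof is in Appendix \ref{app:three}. For fixed $k$ and $N\geq2\ell$,
the overhead is thus at least $(1/7-o(1))T^{1/3}$ whenever
$T^{2/3}\log q=o(\ell)$.

\begin{theorem}[Direct part]\label{the:direct}
Let $\alpha=\log3/\log11<0.459$. For every $N$ and $T$, the following
lengths are attained by combiners whose messages are sums of codewords.
\begin{enumerate}
\item For every $k$, $L^*(q)\leq(\sqrt{T}+k)(\sqrt{T}+k^2)\ell$.
\item For $k=3$, $L^*(q)\leq(T+9T^{\alpha})\ell$.
\end{enumerate}
\end{theorem}

The first part uses a planar form of shift-and-add coding. Peeling sums of
shifted data is familiar from the Mojette transform \cite{GN} and from
zigzag-decodable codes \cite{SG}. The second part uses the following
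structure.

\begin{definition}
A \emph{diagram} is a finite bipartite graph, whose vertices are called
\emph{blocks} and \emph{sums}, with edges colored $1,2,3$ and with three
linear orders $<_1,<_2,<_3$ on all vertices, such that:
\begin{enumerate}
\item every sum has exactly one edge of each color, and every block has at
most one edge of each color;
\item if an edge of color $i$ joins a block $u$ to a sum $v$, then $v<_iu$,
and $u<_jv$ for $j\neq i$.
\end{enumerate}
A vertex with no edge of color $i$ is \emph{$i$-free}. The number of
$i$-free vertices equals the number of blocks minus the number of sums,
for each $i$. We call it the \emph{width}.
\end{definition}

\begin{lemma}\label{lem:diagram}
A diagram with at least $T$ blocks and width $w$ yields a peeling code for
$T$ blocks, with $k=3$, of length at most $(T+2w)\ell$.
\end{lemma}

\begin{IEEEproof}
Suppose first that there are exactly $T$ blocks. For each sum, whose
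neighbor of color $i$ is $u_i$, send
$a_{u_1}^{(1)}\oplus a_{u_2}^{(2)}\oplus a_{u_3}^{(3)}$. For each $i$ and
each $i$-free block $u$, send $a_u^{(i)}$. This makes $(T-w)+3w$ words. If
a block $u$ is not $j$-free, its edge of color $j$ leads to a sum $v$. The
other two neighbors $u'$ of $v$ satisfy $u'<_jv<_ju$. Hence the message and
the $<_j$-earlier blocks determine $a_u^{(j)}$.

It remains to remove one block without increasing the width. Let $u$ be
the last block in $<_1$. An edge of color 2 or 3 from $u$ to a sum $v$
would give $u<_1v<_1u'$, where $u'$ is the neighbor of $v$ of color 1. So
$u$ has at most one neighbor. Delete $u$, together with that neighbor if it
exists. What remains is a diagram of no greater width.
\end{IEEEproof}

The key property of diagrams is that the total number of vertices, sums
included, is multiplicative.

\begin{lemma}\label{lem:product}
If $G$ and $H$ are diagrams with $n_G$ and $n_H$ vertices and widths $w_G$
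and $w_H$, then there is a diagram with $n_Gn_H$ vertices and width
$w_Gw_H$.
\end{lemma}

\begin{IEEEproof}
The vertices are the pairs $(g,h)$ of a vertex of $G$ and a vertex of $H$.
A pair is a block if $g$ and $h$ are of the same kind, and a sum otherwise.
The edges of color $i$ are of two types:
\begin{itemize}
\item[(a)] $(g,h)(g,h')$, where $hh'$ has color $i$ in $H$;
\item[(b)] $(g,h)(g',h)$, where $gg'$ has color $i$ in $G$ and $h$ is
$i$-free.
\end{itemize}
Each edge joins a block to a sum. The pair $(g,h)$ has exactly one edge of
color $i$, unless both $g$ and $h$ are $i$-free. In that case it has none
and is a block. This verifies the first condition and shows that the width
is $w_Gw_H$.

To define $<_j$, compare first coordinates by the order $<_j$ of $G$. If
both equal $g$, compare second coordinates by the order $<_j$ of $H$ when
$g$ is a block, and by its reverse when $g$ is a sum. Edges of type (b)
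inherit the second condition from $G$, because an $i$-free $h$ is a block.
Edges of type (a) inherit it from $H$ when $g$ is a block. When $g$ is a
sum, the kinds of the two endpoints are exchanged and the orders are
reversed, so the condition holds again.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{the:direct}]
1) Let $m=\lceil\sqrt{T}\rceil$, identify the blocks with distinct points
of $[m]^2$, and put $v_j=(j,j^2)$. For each point $p$ of the form $t+v_j$,
send
\[
 c(p)=\bigoplus_{i:\ p-v_i\text{ is a block}}a_{p-v_i}^{(i)}.
\]
There are at most $(m+k-1)(m+k^2-1)\leq(\sqrt{T}+k)(\sqrt{T}+k^2)$ such
points. Let $<_j$ order the blocks by increasing
$\lambda_j(p_1,p_2)=p_2-2jp_1$, breaking ties arbitrarily. Apart from
$a_t^{(j)}$, the word $c(t+v_j)$ involves only blocks $t+v_j-v_i$ with
$i\neq j$. These precede $t$, since $\lambda_j(v_j-v_i)=-(i-j)^2<0$. Lemma
\ref{lem:peel} now applies.

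2) Take the blocks $1,\dots,7$ and the four sums
\[
 \mathsf{A}=(4,7,1),\quad\mathsf{B}=(2,5,7),\quad
 \mathsf{C}=(7,3,6),\quad\mathsf{D}=(1,2,3),
\]
where the $i$-th entry is the neighbor of color $i$. These are four lines
of the Fano plane. Use the orders
\[
\begin{array}{cccccccccccc}
 <_1:&3&5&6&\mathsf{C}&7&\mathsf{B}&2&\mathsf{D}&1&\mathsf{A}&4\\
 <_2:&1&4&6&\mathsf{A}&7&\mathsf{C}&3&\mathsf{D}&2&\mathsf{B}&5\\
 <_3:&2&4&5&\mathsf{B}&7&\mathsf{A}&1&\mathsf{D}&3&\mathsf{C}&6
\end{array}
\]
In row $j$, each sum immediately precedes its $j$-th entry and follows its
other two entries. Thus we have a diagram with 11 vertices and width 3.

By Lemma \ref{lem:product}, for every $m\geq0$ there is a diagram with
$11^m$ vertices and width $3^m$; for $m=0$ it is a single block. It has
$T_m=(11^m+3^m)/2$ blocks. Take the least $m$ with $T_m\geq T$. If
$m\geq1$, then $11^{m-1}<2T$, so $2\cdot3^m<6(2T)^\alpha<9T^\alpha$. The
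bound $2\cdot3^m<9T^\alpha$ also holds for $m=0$. Lemmas \ref{lem:diagram}
and \ref{lem:peel} complete the proof.
\end{IEEEproof}

\begin{remark}
These peeling codes only need a decoder to be able to compute all
codewords of a block that it has recovered. They therefore also apply to
the problem of \cite{YB}, in which all decoders want the same source. For
component codes of equal length, the number of blocks needed for a relative
loss $\varepsilon$ drops from order $\varepsilon^{-\lceil\log k\rceil}$ to
$O(\varepsilon^{-2})$ for every fixed $k\geq5$, and from order
$\varepsilon^{-2}$ to $O(\varepsilon^{-1.85})$ for $k=3$.
\end{remark}

\section{Lossy complementary delivery}\label{sec:lossy}
\subsection{Previous results}
Canceling a Wyner-Ziv codeword requires only the side information. Hence
the length \eqref{eq:sum} is also attained for Wyner-Ziv codes
\cite[Section IV]{KKU}. The chain \eqref{eq:chain} has no evident lossy
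counterpart, since an approximate reproduction does not allow a decoder to
recompute the other codeword. We show that nothing can take its place.

\subsection{Combining lossy conditional codes}
Let $d$ be the normalized Hamming distance on $\{0,1\}^N$, and let
$V(\Delta)$ be the size of a ball of radius $\Delta$. Fix
$0<\Delta\leq\Delta'<1/2$.

\begin{definition}
A \emph{lossy $(L,q)$-combiner} is defined as in Definition
\ref{def:combiner}, with the following requirement. Whenever
\[
 d\bigl(x_t^{(j)},\psi_t^{(j)}(g_t^{(j)}(x_t),x_t^{(-j)})\bigr)\leq\Delta
 \quad\text{for all }j,t,
\]
then with probability at least $1/2$ every decoder reproduces every block
of its source within distance $\Delta'$.
\end{definition}

\begin{theorem}\label{the:lossy}
Suppose that
\begin{equation}
 \min\left\{\frac{V(\Delta)}{q},\frac{2^N}{V(\Delta')}\right\}
 \geq8kT\,2^{\lsum}.\label{eq:lossy}
\end{equation}
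Then every lossy $(L,q)$-combiner satisfies $L\geq\lsum-kT\log q-2$.
\end{theorem}

Concatenation attains $L=\lsum$. Both $V(\Delta)$ and $2^N/V(\Delta')$ grow
exponentially in $N$, so \eqref{eq:lossy} holds once $N$ exceeds a constant
multiple of $\lsum+\log q$, with a constant depending on $\Delta$ and
$\Delta'$. The proof is in Appendix \ref{app:lossy}.

\section{Conclusion}\label{sec:conclusion}
We studied the cost of replacing Slepian-Wolf and Wyner-Ziv codes by
conditional codes in black-box complementary delivery. Up to
$O(T\log q)$ bits, and under the stated conditions on $N$, the lossless
cost for two decoders is given by a scheduling problem, and the lossy cost
is that of concatenation. For three decoders, the exponent of the overhead
lies between $1/3$ and $\log3/\log11$.

We have not determined this exponent. Any diagram with $n$ vertices and
width $w\geq2$ gives the upper bound $\log w/\log n$, so a better finite
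example would improve Theorem \ref{the:direct}. We also do not know whether
$\sqrt{T}$ can be beaten for $k\geq4$, or whether the loss $\delta$ can be
made independent of $T$.

\appendix[Proofs of Theorems]

\subsection{Proof of Theorem \ref{the:general}}\label{app:general}
The lossless converses all rest on the next lemma. Its proof reads
information off the queries of a decoder, in the manner of the compression
argument of Gennaro and Trevisan \cite{GT}.

\begin{lemma}\label{lem:main}
If an $(L,q)$-combiner exists, then there are sets
$R_1,\dots,R_k\subseteq[T]$, with union $R$, such that
\begin{align}
 L+\delta&\geq N\abs{R_j}+\sum_{t\notin R_j}\ell_t^{(j)}
 \quad\text{for all }j,\label{eq:raw}\\
 L+\delta&\geq\Lambda([T]\setminus R).\label{eq:peel}
\end{align}
\end{lemma}

\begin{IEEEproof}
Fix any family $\cC_0$. For a source array $x$ and $a\in\cA$, obtain
$\cC[x,a]$ from $\cC_0$ by overwriting
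\begin{equation}
 g_t^{(i)}(x_t):=a_t^{(i)},\qquad
 \psi_t^{(i)}(a_t^{(i)},x_t^{(-i)}):=x_t^{(i)}\label{eq:plant}
\end{equation}
for all $i$ and $t$. This family is correct at $x$. We call the $2k$
queries in \eqref{eq:plant} the \emph{planted queries} of block $t$. For
decoder $j$, the planted query to $\psi_t^{(j)}$ is its \emph{key query}.
The key query has $a_t^{(j)}$ as an argument. Every other planted query
of block $t$ has $x_t^{(j)}$ as an argument, in the position of source $j$.

By averaging, fix the seed so that all decoders succeed on
$(\cC[x,a],x)$ for at least half of the pairs $(x,a)$. For such a pair, let
$\tau_{j,t}$ be the index of the first planted query of block $t$ made by
decoder $j$, with $\tau_{j,t}=\infty$ if there is none. Record the message
$c$, all the $\tau_{j,t}$, and, for each finite $\tau_{j,t}$, whether that
query is the key query. There are at most $2^L(2q+1)^{kT}$ records. So some
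record is shared by a set $\cK$ of successful pairs of density at least
$2^{-L-\delta}$. Let $R_j$ be the set of $t$ for which this record does not
indicate a key query of decoder $j$, including those with
$\tau_{j,t}=\infty$.

To prove \eqref{eq:raw}, fix $j$. Define the \emph{hidden entry} of block
$t$ to be $x_t^{(j)}$ if $t\in R_j$, and $a_t^{(j)}$ otherwise. Take two
pairs in $\cK$ that agree outside the hidden entries. Decoder $j$ receives
the same input in both instances. We claim that the two runs are
identical. Suppose that they agree before query number $m$. Then they make
the same $m$-th query, say to block $t$. If $m<\tau_{j,t}$, both receive
the answer of $\cC_0$. If $m\geq\tau_{j,t}$, then query number $\tau_{j,t}$
is common to the two runs and has the hidden entry of block $t$ as an
argument. The two pairs then agree on all of block $t$, and the answers
again coincide. This proves the claim.

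The same argument shows that the hidden entries agree whenever
$\tau_{j,t}<\infty$. If $\tau_{j,t}=\infty$, the hidden entry is
$x_t^{(j)}$, which is part of the common output. Hence the two pairs are
equal. A member of $\cK$ is therefore determined by its non-hidden entries,
and comparing densities gives \eqref{eq:raw}.

To prove \eqref{eq:peel}, put $B=[T]\setminus R$. By averaging, fix $x$ and
$(a_t)_{t\in R}$ so that the corresponding section $\cS\subseteq\cA(B)$ of
$\cK$ has density at least $2^{-L-\delta}$. For each $j$, the numbers
$\tau_{j,t}$, $t\in B$, are finite and distinct. Let $<_j$ order $B$ by
these numbers. Suppose that $a,b\in\cS$ agree on all blocks $s<_jt$, and
compare the two runs of decoder $j$. Consider a query to block $s$ with
index less than $\tau_{j,t}$. If $s\in R$ or $s<_jt$, the two families have
the same mappings on block $s$. Otherwise $\tau_{j,s}\geq\tau_{j,t}$, and
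both runs receive the answer of $\cC_0$. By induction, the runs make the
same query at index $\tau_{j,t}$. It is the key query in both, so
$a_t^{(j)}=b_t^{(j)}$. Thus $\cS$ is admissible, which gives
\eqref{eq:peel}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{the:general}]
If $R$ is empty, \eqref{eq:peel} gives $L+\delta\geq\Lambda$. Otherwise
\eqref{eq:raw} gives $L+\delta\geq N$. This proves the lower bound.

For the upper bound, we cover by translates, as is standard in index coding
\cite{ALSWH}. Take an admissible set of density $2^{-\Lambda}$. Its
translates under $\oplus$, and their nonempty subsets, are admissible for
the same orders. Choose $\lceil2^\Lambda\lsum\rceil$ translates
independently and uniformly. The expected number of uncovered points of
$\cA$ is at most $2^{\lsum}e^{-\lsum}<1$, so some choice covers $\cA$. The
index of the first translate containing $a$ is a peeling code of length
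$\lceil\Lambda+\log\lsum\rceil$. Apply Lemma \ref{lem:peel}.
\end{IEEEproof}

\begin{remark}\label{rem:ensemble}
The proof of Lemma \ref{lem:main} needs only that the combiner succeeds
with probability $1/2$ for uniform $(x,a)$ and a random $\cC_0$ independent
of $(x,a)$. Suppose that all lengths equal $\ell\leq N$. Let $\theta$ be
the largest power of two not exceeding $1/(4(k+1)T)$, and assume that
$M=\theta2^{(k-1)N+\ell}\geq1$. Independently for each block, draw a list
of $M$ independent uniform points of $\{0,1\}^{kN}$, and let $x_t$ be a
uniformly chosen member of the list. Let $g_t^{(j)}$ be a uniformly random
function. Let $\psi_t^{(j)}$ return the least $j$-th component of a listed
point that matches its two arguments, or zero if there is none.

Given the list, $x_t$ has entropy at least $\log M-1$ on average. So the
average conditional entropy of $x_t^{(j)}$ given $x_t^{(-j)}$ is at least
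$\ell+\log\theta-1$. Build $\cC_0$ in the same way, after removing the
chosen member from each list and resampling the values $g_t^{(j)}(x_t)$.
Then $\cC_0$ is independent of the uniform pair $(x,a)$. The actual family
equals $\cC[x,a]$ unless, in some block, another member equals $x_t$ or
matches $(a_t^{(j)},x_t^{(-j)})$ for some $j$. This has probability at most
$(k+1)T\theta\leq1/4$. Hence success with probability $3/4$ on this
ensemble suffices for Lemma \ref{lem:main}.
\end{remark}

\subsection{Proof of the lower bounds in Theorem \ref{the:two}}\label{app:two}
We use the acyclic subgraph bound of index coding \cite{BBJK} in the
following form.

\begin{lemma}\label{lem:list}
Let $\cS\subseteq\cA(B)$ be admissible for $<_1,\dots,<_k$, and let $U$ be
a list of distinct pairs $(j,t)\in[k]\times B$. Suppose that, for each
listed $(j,t)$, every pair $(i,s)$ with $s<_jt$ is either unlisted or
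listed before $(j,t)$. Then $\cS$ has density at most
$2^{-\sum_{(j,t)\in U}\ell_t^{(j)}}$.
\end{lemma}

\begin{IEEEproof}
By admissibility, the unlisted entries of a member of $\cS$ determine its
listed entries one after another.
\end{IEEEproof}

Let $k=2$, and let $\cS\subseteq\cA$ be admissible for $<_1,<_2$. Fix a
block $t$. List the pairs $(1,s)$ with $s\leq_1t$ in the order $<_1$,
followed by the pairs $(2,s)$ with $s\geq_1t$ in the order $<_2$. This list
satisfies the hypothesis of Lemma \ref{lem:list}. Its total length is the
expression in braces in \eqref{eq:makespan} for the permutation $<_1$.
Maximizing over $t$ gives $\Lambda\geq C$. The first part now follows from
Theorem \ref{the:general}.

For the second part, apply Lemma \ref{lem:main}. If $R$ is empty, then
$L+\delta\geq\Lambda=(T+1)\ell$. Otherwise some $R_j$ is nonempty. Since
$N\geq\ell$, \eqref{eq:raw} then gives $L+\delta\geq N+(T-1)\ell$.
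\hfill\IEEEQED

\subsection{Proof of Theorem \ref{the:converse}}\label{app:three}
Beame and Huynh-Ngoc \cite{BH} proved that, among any three linear orders
on an $n$-element set, some two have a common increasing subsequence of
length at least $n^{1/3}$; see also \cite[Proposition 6]{BBH}.

\begin{lemma}\label{lem:lcs}
If $k=3$ and all lengths equal $\ell$, then
$\Lambda(B)\geq(\abs{B}+\abs{B}^{1/3})\ell$.
\end{lemma}

\begin{IEEEproof}
Given the orders of an admissible set, take $t_1,\dots,t_m$ increasing in
both $<_i$ and $<_j$, where $i\neq j$ and $m\geq\abs{B}^{1/3}$. We visit
each block once and build a list. For $p=1,\dots,m$, do the following.
\begin{enumerate}
\item Visit the unvisited blocks $s<_it_p$ in the order $<_i$, and list
$(i,s)$ for each.
\item Visit the unvisited blocks $s<_jt_p$ in the order $<_j$, and list
$(j,s)$ for each.
\item Visit $t_p$, and list both $(i,t_p)$ and $(j,t_p)$.
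\end{enumerate}
Finally, visit the remaining blocks $s$ in the order $<_i$, and list
$(i,s)$ for each. No $t_p$ is visited before its turn, because the
subsequence increases in both orders. Whenever a pair $(h,s)$ is listed,
all blocks preceding $s$ in $<_h$ have already been visited. So Lemma
\ref{lem:list} applies to this list, which has $\abs{B}+m$ entries.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{the:converse}]
A combiner for $k$ sources gives one for three sources, by making the
other sources and their codes constant. Since $\delta$ increases with $k$,
we may assume $k=3$. Write $L+\delta=(T+r)\ell$, and let $\rho=\abs{R}$ in
Lemma \ref{lem:main}. By \eqref{eq:raw}, $\abs{R_j}(N-\ell)\leq r\ell$ for
each $j$, so $\rho\leq3r\ell/(N-\ell)$. By \eqref{eq:peel} and Lemma
\ref{lem:lcs},
\[
 T+r\geq(T-\rho)+(T-\rho)^{1/3}\geq T+T^{1/3}-2\rho.
\]
The last step uses $T^{1/3}\leq(T-\rho)^{1/3}+\rho^{1/3}$ and
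$\rho^{1/3}\leq\rho$, which holds because $\rho$ is a nonnegative integer.
Hence $T^{1/3}\leq r+2\rho\leq r(N+5\ell)/(N-\ell)$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{the:lossy}}\label{app:lossy}
We may assume $L\leq\lsum$. Choose $x$ and $a$ independently and uniformly.
Let $\hat{x}_t^{(j)}=x_t^{(j)}\oplus e_t^{(j)}$, where the $e_t^{(j)}$ are
independent of each other and of $(x,a)$, and are uniform on the ball of
radius $\Delta$ around zero. Overwrite a fixed family $\cC_0$ as in
\eqref{eq:plant}, except that $\psi_t^{(i)}$ now returns
$\hat{x}_t^{(i)}$. The resulting family has distortion at most $\Delta$ at
$x$. Fix a seed for which the combiner succeeds with probability at least
$1/2$.

Let $\cC_j$ be the family in which only the answers to the $T$ key queries
of decoder $j$ are overwritten. For a fixed message $c$, the run of decoder
$j$ with $\cC_j$ is a function of $x^{(-j)}$, $a$ and $\hat{x}^{(j)}$.
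Given these, $x_t^{(j)}$ is uniform on a ball of size $V(\Delta)$. Let
$E_1$ be the event that, for some $j$, $t$ and $c$, this run puts
$x_t^{(j)}$ in the position of source $j$ in a query to block $t$. By
\eqref{eq:lossy},
\[
 \Pr(E_1)\leq kT\,2^Lq/V(\Delta)\leq1/8.
\]
Next, restore block $t$ of $\cC_j$ to that of $\cC_0$. For fixed $c$, the
resulting run is independent of $x_t^{(j)}$. Let $E_2$ be the event that,
for some $j$, $t$ and $c$, this run reproduces $x_t^{(j)}$ within distance
$\Delta'$. Then
\[
 \Pr(E_2)\leq kT\,2^LV(\Delta')2^{-N}\leq1/8.
\]

Call an outcome \emph{good} if the combiner succeeds and neither event
occurs. Fix $x$ and $\hat{x}$ such that at least a quarter of the arrays
$a$ are good. For a good $a$, the actual run of decoder $j$ equals its run
with $\cC_j$, because $E_1$ fails. It makes the key query of every block
$t$, because $E_2$ fails. Let $\tau_{j,t}\in[q]$ be the first index at
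which it does so.

Take two good arrays $a,b$ with the same message and the same indices
$\tau_{j,t}$, and compare the two runs of decoder $j$, each with its own
$\cC_j$. Before index $\tau_{j,t}$, queries to block $t$ are answered by
$\cC_0$. If the runs agree before that index, their common key query shows
that $a_t^{(j)}=b_t^{(j)}$, so the two families coincide on block $t$. By
induction the runs are identical, and $a^{(j)}=b^{(j)}$. This holds for all
$j$, so $a=b$. Therefore $2^{\lsum}/4\leq2^Lq^{kT}$.
\hfill\IEEEQED

\end{document}
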